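\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[top=3cm,inner=3cm,outer=3cm,bottom=4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\drisk}{\Delta\mathcal{R}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Model}{\mathfrak{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DL}{\Delta\mathcal{L}}
\newcommand{\est}{\widetilde{\pi}}
\newcommand{\emp}{\hat{\pi}_n}
\newcommand{\vy}{\mathbf{y}}

\begin{document}

\title{Compressive Statistical Learning\\ without Instance Optimality}
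\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof of the main theorem of compressive statistical learning, due to Gribonval, Blanchard, Keriven and Traonmilin, which bounds the excess risk of a hypothesis learned from a sketch. The known proof first shows that the decoded distribution is instance optimal. Ours evaluates a single loss difference under three distributions. It takes two displayed formulas, uses no auxiliary result, and gives the same constants, which are optimal. It also applies to models on which instance optimality fails. The method is illustrated on compressive PCA, where it shortens the proof of the known guarantee and removes a factor $\sqrt{k}$ from the bias, answering a question of the same authors.
\end{abstract}

\section{Introduction}

When a training collection is too large to be stored or read repeatedly, one may keep only a short vector of its empirical moments, called a \emph{sketch}. A hypothesis is then learned in two steps: find a simple distribution $\est$ whose moments match the sketch, and minimize the risk under $\est$. The main theorem of \citet[Theorem~2.5]{GBKT} bounds the excess risk of this procedure under a Lower Restricted Isometry Property (LRIP).

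Its proof treats learning as an inverse problem. It shows that the decoder is \emph{instance optimal}, so that $\est$ is close to the data distribution $\pi$ in a divergence that involves all hypotheses at once. The excess risk bound is deduced afterwards.

Does one need to recover the distribution in order to prove that learning succeeds? As a toy example, suppose that we seek the median of a Gaussian and that the sketch is its mean. The decoder may return any variance, so $\est$ can be arbitrarily far from $\pi$, and yet the learned median is exact. This suggests an analysis that follows only the hypothesis actually returned.

\subsection{Inspiration from empirical risk minimization}

The classical ``basic inequality'' of empirical risk minimization is such an analysis. Let $f(\rho)$ be the risk of the output minus the risk of a competitor, both computed under a distribution $\rho$. Since $f$ is nonpositive at the empirical distribution $\emp$, one has $f(\pi)\le f(\pi)-f(\emp)$. For compressive learning we replace $\emp$ by $\est$ and insert one distribution $\tau$ from the model:
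\begin{equation}\label{eq:split}
f(\pi)=[f(\pi)-f(\tau)]+[f(\tau)-f(\est)]+f(\est).
\end{equation}
Each of these three numbers is bounded directly by a definition or an assumption of the theorem.

\subsection{Contributions}

\begin{itemize}
\item We derive from~\eqref{eq:split} a {\bf direct proof of the main theorem}, with all its tolerances and constants, and we show that the bound is attained.
\item We identify the {\bf weaker property} that this proof uses in place of the LRIP. Up to constants, it is also necessary.
\item We give a short proof of the guarantee for {\bf compressive PCA} \citep[Theorem~4.1]{GBKT}, and obtain from it a bias factor independent of the number of components.
\end{itemize}

\subsection{Related work}

\paragraph{Instance optimal decoding.}
The link between restricted isometries and instance optimality was studied by \citet{CDD} for sparse vectors and by \citet{Bourrier} for general models. The shortest treatment we know is that of \citet[Theorem~1]{KG}. It concerns symmetric distances and exact decoders, and stops short of the risk. The closest work to ours is \citet[Appendix~B]{GBKT}, who extend the argument to nonsymmetric distances and approximate decoders and then apply it to learning. Our estimate~\eqref{eq:sketches} in the space of sketches is common to these proofs and is standard for minimum distance estimators \citep[see e.g.][]{DL}.

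\paragraph{Later work on compressive learning.}
\citet{SJ} allow different features for sketching and for learning, and \citet{VG} introduce a H\"older version of the LRIP. Both work with a distance between distributions that is uniform over hypotheses. \citet{SGD} point out that it is enough to decode a statistic that determines the risk, and aim at a uniform approximation of the risk from that statistic.

\paragraph{Excess risk of PCA.}
The basic inequality, followed by Cauchy--Schwarz and a bound on the distance between projectors in terms of the risk, is used for ordinary PCA by \citet[Proposition~2.2]{RW}; see also \citet{VL}. We adapt this scheme to sketches. Our bound on the sketch of a spectral tail is a variant of the energy bound of \citet{NT}. It replaces the block decomposition that \citet{GBKT} adapt from \citet{Candes}.

\subsection{Outline}

Section~\ref{sec:general} states the main theorem and discusses what its proof requires. Section~\ref{sec:pca} treats compressive PCA, and Section~\ref{sec:conclusion} mentions some remaining questions. The proofs are in the Appendix. That of the main theorem, in Appendix~\ref{app:main}, can be read right after its statement.

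\section{A direct analysis of compressive learning}\label{sec:general}

\subsection{Learning from a sketch}

Let $\mathcal Z$ be a measurable space, $\Hyp$ a set of hypotheses, $\ell:\mathcal Z\times\Hyp\to\RR$ a loss, and $\Phi$ a feature function from $\mathcal Z$ to $\RR^m$ or $\mathbb C^m$. By a \emph{distribution} we always mean a probability measure on $\mathcal Z$ under which $\Phi$ and every $\ell(\cdot,h)$ are integrable. The risk, the excess risk relative to $h_0\in\Hyp$, and the sketching operator are
\[
\Risk(\pi,h):=\Exp_{X\sim\pi}\ell(X,h),\qquad
\drisk_{h_0}(\pi,h):=\Risk(\pi,h)-\Risk(\pi,h_0),\qquad
\A\pi:=\Exp_{X\sim\pi}\Phi(X).
\]
The sketch of a collection $x_1,\dots,x_n$ is $\A\emp$, where $\emp:=\frac1n\sum_i\delta_{x_i}$. The theorem is stated in terms of two quantities with values in $[0,\infty]$:
\begin{align}
D_{h_0}(\pi\|\pi')&:=\sup_{h\in\Hyp}\big(\drisk_{h_0}(\pi,h)-\drisk_{h_0}(\pi',h)\big),\label{eq:D}\\
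\norm{\pi-\pi'}_{\DL}&:=\sup_{h,h_0\in\Hyp}\big|\drisk_{h_0}(\pi,h)-\drisk_{h_0}(\pi',h)\big|.\notag
\end{align}

\subsection{Control of the excess risk}

\begin{theorem}[Gribonval, Blanchard, Keriven and Traonmilin]\label{thm:main}
Let $C>0$ and $\eta,\nu,\eps,\eps'\ge0$. Let $\Model$ be a set of distributions on which the LRIP holds:
\begin{equation}\label{eq:lrip}
\norm{\tau-\tau'}_{\DL}\le C\norm{\A\tau-\A\tau'}_2+\eta,\qquad\forall\tau,\tau'\in\Model.
\end{equation}
Given a vector $\vy$, let $\est\in\Model$ and $\hat h\in\Hyp$ be such that
\begin{align}
\norm{\A\est-\vy}_2&\le(1+\nu)\inf_{\tau\in\Model}\norm{\A\tau-\vy}_2+\eps,\label{eq:decode}\\
\Risk(\est,\hat h)&\le\inf_{h\in\Hyp}\Risk(\est,h)+\eps'.\label{eq:learn}
\end{align}
Then every distribution $\pi$ and every $h_0\in\Hyp$ satisfy
\begin{equation}\label{eq:main}
\drisk_{h_0}(\pi,\hat h)\le d_{h_0}(\pi,\Model)+(2+\nu)C\norm{\A\pi-\vy}_2+\eta+C\eps+\eps',
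\end{equation}
with the bias term
\[
d_{h_0}(\pi,\Model):=\inf_{\tau\in\Model}\big(D_{h_0}(\pi\|\tau)+(2+\nu)C\norm{\A\pi-\A\tau}_2\big).
\]
\end{theorem}

For $\vy=\A\emp$ this is exactly Theorem~2.5 of \citet{GBKT}. The proof is in Appendix~\ref{app:main}.

\paragraph{Discussion:}
\begin{itemize}
\item {\bf What is removed.} The original proof checks that $D_{h_0}$ is a hemimetric dominated by $\norm{\cdot}_{\DL}$, defines a relaxed LRIP for maps on hemimetric spaces, and proves an instance optimality lemma for such maps. Specializing this lemma gives
\begin{equation}\label{eq:iop}
D_{h_0}(\pi\|\est)\le d_{h_0}(\pi,\Model)+(2+\nu)C\norm{\A\pi-\vy}_2+\eta+C\eps,
\end{equation}
which is then converted into~\eqref{eq:main}. We need neither the hemimetric structure, nor the lemma, nor~\eqref{eq:iop}. In fact our proof works in cases where~\eqref{eq:iop} is false (Example~\ref{ex:median}).
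\item {\bf What is kept.} The original proof is elementary too, and we retain its two triangle inequalities between sketches. No step that remains is lossy: Appendix~\ref{app:sharp} gives an instance of equality in~\eqref{eq:main} in which all five terms take prescribed values.
\end{itemize}

\subsection{A weaker assumption than the LRIP}

The LRIP compares the excess risks of all hypotheses. The proof only needs a hypothesis that is good for one element of the model to remain good for those with a similar sketch.

\begin{definition}[Transfer property]
Fix $\eps'\ge0$. The model $\Model$ has the \emph{transfer property} with constants $(C,\beta)$ if
\begin{equation}\label{eq:transfer}
\drisk_{h_0}(\tau,h)\le C\norm{\A\tau-\A\tau'}_2+\beta
\end{equation}
for all $\tau,\tau'\in\Model$, all $h_0\in\Hyp$, and all $h\in\Hyp$ such that $\Risk(\tau',h)\le\inf_{h'}\Risk(\tau',h')+\eps'$.
\end{definition}

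\begin{lemma}\label{lem:transfer}
Theorem~\ref{thm:main} remains true if~\eqref{eq:lrip} is replaced by the transfer property with constants $(C,\eta+\eps')$. Conversely, suppose that~\eqref{eq:main} holds for all $\pi\in\Model$, all $h_0$, all $\vy$, and all $\est,\hat h$ satisfying \eqref{eq:decode}--\eqref{eq:learn}. Then the transfer property holds with constants $((2+\nu)C,\ \eta+C\eps+\eps')$.
\end{lemma}

\begin{example}\label{ex:median}
Take $\mathcal Z=\Hyp=\RR$, $\ell(x,h)=|x-h|$ and $\Phi(x)=x$, as in \citet[Section~2.5]{GBKT}, but enlarge their model of Dirac masses to $\Model=\{\mathcal N(a,\sigma^2):a\in\RR,\ \sigma\ge0\}$. For $\tau\in\Model$ the function $\Risk(\tau,\cdot)$ is $1$-Lipschitz and has the unique minimizer $\A\tau$. Hence, for $\eps'=0$, the transfer property holds with constants $(1,0)$, and~\eqref{eq:main} holds with $C=1$ and $\eta=0$.

Now let $\pi=\delta_0$ and $\vy=0$. Every $\est=\mathcal N(0,\sigma^2)$ matches the sketch exactly, whereas, with $N$ a standard Gaussian variable,
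\[
D_0(\pi\|\est)=\sup_{h\in\RR}\big(|h|-\Exp|\sigma N-h|\big)+\Exp|\sigma N|=\sigma\,\Exp|N|.
\]
As $\sigma$ is arbitrary, both~\eqref{eq:lrip} and~\eqref{eq:iop} fail for every choice of finite constants.
\end{example}

\section{Application to compressive PCA}\label{sec:pca}

\paragraph{The learning task.}
Here $\mathcal Z=\RR^d$, the hypotheses are the orthogonal projectors $P$ of rank $k$, and $\ell(x,P)=\norm{x-Px}_2^2$. Let $\pi$ have finite second moments and put $\Sigma=\Sigma_\pi:=\Exp_{X\sim\pi}XX^T$. In terms of the Frobenius inner product, $\Risk(\pi,P)=\inner{\Sigma,I-P}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, with $\lambda_j:=0$ for $j>d$. The optimal risk is $\Risk^\star:=\sum_{j>k}\lambda_j$, attained by projecting onto $k$ leading eigenvectors.

\paragraph{The sketch.}
Fix an integer $r\ge k$, a number $0\le\delta<1$, and a linear map $\M:\RR^{d\times d}\to\RR^m$ such that
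\begin{equation}\label{eq:rip}
(1-\delta)\norm{B}_F^2\le\norm{\M(B)}_2^2\le(1+\delta)\norm{B}_F^2\qquad\text{whenever }\operatorname{rank}B\le2r.
\end{equation}
The feature function is $\Phi(x)=\M(xx^T)$, so the sketch of a collection is $\vy=\M(\Sigma_{\emp})$.

\paragraph{The learning procedure.}
Let $\hat\Sigma$ minimize $\norm{\M(B)-\vy}_2$ over positive semi-definite matrices $B$ of rank at most $r$. The output $\hat P$ is the projector onto $k$ leading eigenvectors of $\hat\Sigma$.

\begin{theorem}\label{thm:pca}
Put $e:=\norm{\M(\Sigma)-\vy}_2$, $c'_\delta:=2\sqrt2/\sqrt{1-\delta}$ and $c_\delta:=c'_\delta\sqrt{1+\delta}$. For each integer $1\le s\le r$,
\begin{equation}\label{eq:pca}
\Risk(\pi,\hat P)-\Risk^\star\le c_\delta\sqrt{\frac ks}\sum_{j\ge r-s+2}\lambda_j+c'_\delta\sqrt k\,e.
\end{equation}
Moreover, whatever the value of $r\ge k$,
\begin{equation}\label{eq:pcanew}
\Risk(\pi,\hat P)-\Risk^\star\le(1+4c_\delta^2)\,\Risk^\star+2c'_\delta\sqrt k\,e.
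\end{equation}
\end{theorem}

\paragraph{Discussion:}
\begin{itemize}
\item {\bf The known bound.} Inequality~\eqref{eq:pca}, with its special case $s=r-k+1$, is Theorem~4.1 of \citet{GBKT}. Their proof uses the general theorem, an estimate of $D_{h_0}$ by Ky Fan's theorem, and two further lemmas. Ours, in Appendix~\ref{app:pca}, applies~\eqref{eq:split} directly.
\item {\bf The factor $\sqrt k$.} For the smallest model, $r=k$, their bound has the bias $c_\delta\sqrt k\,\Risk^\star$. In the discussion after their theorem they ask whether this growth in $k$ is unavoidable. By~\eqref{eq:pcanew} it is not, for the same sketch and the same procedure, at the price of a factor $2$ in the sampling term. We have not found this answer in the literature.
\item {\bf Origin of the gain.} The LRIP constant must account for all pairs of projectors, whose Frobenius distance can reach $\sqrt{2k}$. In~\eqref{eq:split} only $\hat P$ and the optimal projector appear, and their distance is controlled by the risk of $\hat P$.
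\end{itemize}

\section{Conclusion and perspectives}\label{sec:conclusion}

The excess risk of compressive learning can be bounded without proving that the decoded distribution is accurate. This shortens the proof of the general guarantee, weakens its assumption, and improves the bias for PCA.

\paragraph{Smaller sketches?}
We have not revisited the covering arguments that establish the LRIP for random features \citep[Section~5]{GBKT}. One may ask whether the transfer property is easier to verify, or holds with fewer features, for clustering and mixture models.

\paragraph{Sharper bias terms for other tasks?}
The proof of~\eqref{eq:pcanew} uses the fact that a hypothesis with small risk is close to the optimal one. Other losses with this property may allow a similar improvement.

\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $f(\rho):=\drisk_{h_0}(\rho,\hat h)$ and let $\tau\in\Model$. By~\eqref{eq:D}, \eqref{eq:lrip} and~\eqref{eq:learn} respectively,
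\begin{equation}\label{eq:three}
f(\pi)=\underbrace{f(\pi)-f(\tau)}_{\le\,D_{h_0}(\pi\|\tau)}
\ +\ \underbrace{f(\tau)-f(\est)}_{\le\,C\norm{\A\tau-\A\est}_2+\eta}
\ +\ \underbrace{f(\est)}_{\le\,\eps'}.
\end{equation}
By the triangle inequality and~\eqref{eq:decode},
\begin{equation}\label{eq:sketches}
\norm{\A\tau-\A\est}_2\le(2+\nu)\norm{\A\tau-\vy}_2+\eps
\le(2+\nu)\big(\norm{\A\pi-\A\tau}_2+\norm{\A\pi-\vy}_2\big)+\eps.
\end{equation}
Substituting~\eqref{eq:sketches} into~\eqref{eq:three} and taking the infimum over $\tau$ gives~\eqref{eq:main}.\qed

\section{Proof of Lemma~\ref{lem:transfer} and a case of equality}\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The last two terms of~\eqref{eq:three} add up to $f(\tau)$. Inequality~\eqref{eq:transfer} with $\tau'=\est$ and $h=\hat h$ bounds $f(\tau)$ by the same quantity $C\norm{\A\tau-\A\est}_2+\eta+\eps'$, and the rest of the proof is unchanged.

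Conversely, let $\tau,\tau',h$ be as in~\eqref{eq:transfer}. The choices $\vy=\A\tau'$, $\est=\tau'$ and $\hat h=h$ satisfy \eqref{eq:decode}--\eqref{eq:learn}. Apply~\eqref{eq:main} to $\pi=\tau$, for which $d_{h_0}(\tau,\Model)=0$.
\end{proof}

\paragraph{Equality in Theorem~\ref{thm:main}.}
Fix $C>0$ and $\eta,\nu,\eps,\eps',a,b,e\ge0$. Put $u:=(2+\nu)(b+e)+\eps$ and $v:=Cu+\eta+\eps'$. Take $\mathcal Z=\{1,2,3,4\}$, $\Hyp=\{h_0,h_1\}$, $\ell(\cdot,h_0)=0$, and
\[
\begin{array}{c|cccc}
x&1&2&3&4\\\hline
\Phi(x)&b&b+e&0&u\\
\ell(x,h_1)&a+v&0&v&\eps'
\end{array}
\]
Let $\pi=\delta_1$, $\emp=\delta_2$ and $\Model=\{\delta_3,\delta_4\}$. The LRIP holds since $\norm{\delta_3-\delta_4}_{\DL}=Cu+\eta$. The sketch $\vy=b+e$ is at distance $b+e$ from $\A\delta_3$ and at distance $(1+\nu)(b+e)+\eps$ from $\A\delta_4$. Hence $\est=\delta_4$ and $\hat h=h_1$ satisfy \eqref{eq:decode}--\eqref{eq:learn}, and
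\[
\drisk_{h_0}(\pi,\hat h)=a+v=\big[a+(2+\nu)Cb\big]+(2+\nu)Ce+\eta+C\eps+\eps'.
\]
Here $e=\norm{\A\pi-\vy}_2$, and the choice $\tau=\delta_3$ shows that the bracket is at least $d_{h_0}(\pi,\Model)$. So~\eqref{eq:main} is an equality, and the bracket equals the bias term.

\section{Proof of Theorem~\ref{thm:pca} on compressive PCA}\label{app:pca}

Write $\Sigma=\sum_j\lambda_ju_ju_j^T$ in an orthonormal eigenbasis, and set
\[
P:=\sum_{j\le k}u_ju_j^T,\qquad T:=\sum_{j>r}\lambda_ju_ju_j^T,\qquad
q:=\inner{P,I-\hat P}=\tfrac12\|P-\hat P\|_F^2\in[0,k].
\]

\paragraph{The three terms.}
For the excess risk $E:=\Risk(\pi,\hat P)-\Risk^\star=\inner{\Sigma,P-\hat P}$, identity~\eqref{eq:split} reads
\[
E=\inner{T,P-\hat P}+\inner{\Sigma-T-\hat\Sigma,P-\hat P}+\inner{\hat\Sigma,P-\hat P}.
\]
The first term is nonpositive because $TP=0$ and $T\succcurlyeq0$. So is the last, because $\hat P$ is optimal for $\hat\Sigma$. The matrix $\Sigma-T$ is positive semi-definite of rank at most $r$. Hence Cauchy--Schwarz, \eqref{eq:rip} and the minimality of $\hat\Sigma$ give
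\[
E\le\sqrt{\frac{2q}{1-\delta}}\,\|\M(\Sigma-T-\hat\Sigma)\|_2
\le c'_\delta\sqrt q\,\norm{\M(\Sigma-T)-\vy}_2
\le c'_\delta\sqrt q\,\big(\norm{\M(T)}_2+e\big).
\]

\paragraph{The tail.}
Let $1\le s\le r$ be an integer. An orthogonal projector $Q$ of rank $p$ is a sum of $\lceil p/s\rceil\le(p+s-1)/s$ orthogonal projectors of rank at most $s$. By~\eqref{eq:rip}, $\norm{\M(Q)}_2\le\sqrt{(1+\delta)/s}\,(\operatorname{Tr}Q+s-1)$. Now $T=\int_0^{\lambda_{r+1}}Q_t\,dt$, where $Q_t:=\sum_{j>r,\ \lambda_j>t}u_ju_j^T$. Integrating the bound on $\norm{\M(Q_t)}_2$ yields
\begin{equation}\label{eq:master}
E\le c_\delta\sqrt{\frac qs}\,\big(\operatorname{Tr}T+(s-1)\lambda_{r+1}\big)+c'_\delta\sqrt k\,e.
\end{equation}
Since $q\le k$ and $\operatorname{Tr}T+(s-1)\lambda_{r+1}\le\sum_{j\ge r-s+2}\lambda_j$, this proves~\eqref{eq:pca}.

\paragraph{Removing the factor $\sqrt k$.}
If $q=0$ then $E=0$. Otherwise choose $s:=\lceil q/(4c_\delta^2)\rceil$, so that $1\le s\le k\le r$ and $\sqrt{q/s}\le2c_\delta$. From $\Sigma\succcurlyeq\lambda_{r+1}P$ we get $\lambda_{r+1}q\le\inner{\Sigma,I-\hat P}=E+\Risk^\star$, and therefore $(s-1)\lambda_{r+1}\le(E+\Risk^\star)/(4c_\delta^2)$. As $\operatorname{Tr}T\le\Risk^\star$, inequality~\eqref{eq:master} gives
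\[
E\le2c_\delta^2\,\Risk^\star+\tfrac12(E+\Risk^\star)+c'_\delta\sqrt k\,e,
\]
which rearranges to~\eqref{eq:pcanew}.\qed

\section*{Table of notations}

\begin{center}
\begin{tabular}{|ll|}
\hline
$\pi$, $\emp$, $\est$ & data, empirical and decoded distributions\\
$\Model$, $\tau$ & model set and one of its elements\\
$\Phi$, $\A$, $\vy$ & feature function, sketching operator, sketch\\
\hline
$\hat h$, $h_0$ & learned and reference hypotheses\\
$\Risk$, $\drisk_{h_0}$ & risk and excess risk\\
$D_{h_0}$, $d_{h_0}$ & divergence~\eqref{eq:D} and bias term (Theorem~\ref{thm:main})\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem[Bourrier et~al.(2014)]{Bourrier}
A.~Bourrier, M.~E. Davies, T.~Peleg, P.~P\'erez, and R.~Gribonval.
Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems.
\emph{IEEE Trans. Inform. Theory}, 60(12):7928--7946, 2014.

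\bibitem[Cand\`es(2008)]{Candes}
E.~J. Cand\`es.
The restricted isometry property and its implications for compressed sensing.
\emph{C. R. Math.}, 346(9--10):589--592, 2008.

\bibitem[Cohen et~al.(2009)]{CDD}
A.~Cohen, W.~Dahmen, and R.~DeVore.
Compressed sensing and best $k$-term approximation.
\emph{J. Amer. Math. Soc.}, 22(1):211--231, 2009.

\bibitem[Donoho and Liu(1988)]{DL}
D.~L. Donoho and R.~C. Liu.
The ``automatic'' robustness of minimum distance functionals.
\emph{Ann. Statist.}, 16(2):552--586, 1988.

\bibitem[Gribonval et~al.(2021)]{GBKT}
R.~Gribonval, G.~Blanchard, N.~Keriven, and Y.~Traonmilin.
Compressive statistical learning with random feature moments.
\emph{Math. Stat. Learn.}, 3(2):113--164, 2021. arXiv:1706.07180 (first version June 2017; our numbering follows the revised version).

\bibitem[Keriven and Gribonval(2018)]{KG}
N.~Keriven and R.~Gribonval.
Instance optimal decoding and the restricted isometry property.
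arXiv:1802.09905, 2018.

\bibitem[Needell and Tropp(2009)]{NT}
D.~Needell and J.~A. Tropp.
CoSaMP: iterative signal recovery from incomplete and inaccurate samples.
\emph{Appl. Comput. Harmon. Anal.}, 26(3):301--321, 2009.

\bibitem[Rei{\ss} and Wahl(2020)]{RW}
M.~Rei{\ss} and M.~Wahl.
Non-asymptotic upper bounds for the reconstruction error of PCA.
\emph{Ann. Statist.}, 48(2), 2020. arXiv:1609.03779.

\bibitem[Schellekens and Jacques(2021)]{SJ}
V.~Schellekens and L.~Jacques.
Asymmetric compressive learning guarantees with applications to quantized sketches.
arXiv:2104.10061, 2021.

\bibitem[Sheehan et~al.(2019)]{SGD}
M.~P. Sheehan, A.~Gonon, and M.~E. Davies.
Compressive learning for semi-parametric models.
arXiv:1910.10024, 2019.

\bibitem[Vayer and Gribonval(2023)]{VG}
T.~Vayer and R.~Gribonval.
Controlling Wasserstein distances by kernel norms with application to compressive statistical learning.
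\emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2112.00423.

\bibitem[Vu and Lei(2013)]{VL}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{Ann. Statist.}, 41(6):2905--2947, 2013.

\end{thebibliography}

\end{document}
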